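\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Lip}{Lip}

\title{A short proof of the space-time expressivity of ResNets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Residual networks (ResNets) update their state in the same way as an Euler scheme for an ordinary differential equation (ODE). M\"uller proved that ReLU ResNets with \(n\) blocks approximate the solution of any ODE with bounded Lipschitz right hand side up to an error of order \(n^{-1}\), uniformly in time and locally uniformly in space, and he bounded the size of the blocks. We give a short and self-contained proof of this theorem. The blocks are written down in one formula and their accuracy follows from a telescoping sum, so that neither triangulations nor networks for the minimum function are needed. A single recursion then yields both the complexity bounds and universality for right hand sides that are only integrable in time. The proof also shows that two hidden layers per block suffice in every dimension and that the rate requires no continuity in time.
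\end{abstract}

\section{Introduction}

Neural networks have long served as trial functions for differential equations \citep{lagaris}. Among the error estimates for such methods, those of \citet{grohs} control time and space together. For an ODE with right hand side \(f\), the object to be approximated in this sense is the space-time solution
\begin{equation}\label{eq:ode}
x(t,y)=y+\int_0^t f(s,x(s,y))\,\mathrm ds\qquad\text{for } t\in[0,1],\ y\in\R^d .
\end{equation}
ResNets \citep{resnet} are natural candidates for this task because they can be read as Euler schemes \citep{e,haber}. \citet{mueller} showed that they approximate \eqref{eq:ode} for a general class of \(f\), and his main result bounds their complexity when \(f\) is bounded and Lipschitz continuous. Trajectories have since been approximated with other architectures, such as semi-autonomous neural ODEs \citep{li} and one shared network that also receives the time as an input \citep{guo}. Our aim is to simplify the proof of M\"uller's results.

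\subsection*{Residual blocks and partitions of unity}

Most of the work in \citep{mueller} goes into the residual blocks. They are finite element interpolants, realised as networks by the method of \citet{fem}. This involves a triangulation of \(\R^d\), the convexity of its vertex patches, a formula for the hat functions as minima, a binary tree of networks for the minimum, and rules for combining networks. The shortest alternative that we know in the literature starts from the closed formula
\begin{equation}\label{eq:hat}
z\mapsto\max\big\{0,\ 1+\min\{0,z_1,\dots,z_d\}-\max\{0,z_1,\dots,z_d\}\big\}
\end{equation}
for the hat function; see \citep{yarotsky,riegler} and the related construction in \citep{hong}. One then still has to show that the translates of \eqref{eq:hat} sum to one, and to build and assemble the trees for the minimum and the maximum.

We avoid these constructions by allowing the partition of unity to take negative values. Our generator is the mixed difference of a function that visibly has two hidden layers, and its translates sum to one because differences telescope.

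Several ingredients have precedents. In one variable, telescoping differences of a sigmoidal function are the basis of neural network operators \citep{costarelli}. The function whose differences we take is, on the unit cube and up to a reflection, the lower Fr\'echet--Hoeffding bound, and mixed differences are the usual way to assign volumes to boxes in the theory of copulas \citep{nelsen}. Similar functions with two hidden layers are used as bumps in \citep{berner}. The closest idea that we know is in \citep[Appendix A.5.2]{wholespace}, where a possibly signed partition of unity for ReLU approximation is obtained from finite differences of dilates of a kernel; we use translates instead. That few hidden layers suffice for the spatial rate is not new either. \citet{hu} represent finite element functions by perceptrons with two hidden layers whose widths have the same orders as ours, and \citet{yang} reach the rate with one hidden ReLU layer, using spherical harmonics and a sharp discretisation theorem. In time we average the right hand side over each step, a standard device for ODEs with measurable controls \citep{gruene}, and use the classical error recursion for Euler's method. None of these works is needed to follow our proofs.

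\subsubsection*{Contributions}

We prove both theorems of \citep{mueller} from one telescoping identity and one recursion.
\begin{enumerate}
\item \emph{Universality:} We obtain the approximation of \eqref{eq:ode} for right hand sides that are integrable in time, without density results in Bochner spaces or a separate stability theorem for ODEs (see Theorem~\ref{thm:universal}).
\item \emph{Complexity bounds:} We obtain the error \(\mathcal O(n^{-1})\) with \(n\) blocks of \(\mathcal O(r_n^dn^d)\) neurons, where \(r_n\to\infty\) is arbitrary. The blocks may have any prescribed depth \(L\ge3\), only their output layers depend on \(f\), and \(f\) need only be measurable in time (see Theorem~\ref{thm:main}).
\end{enumerate}

\section{Definitions and notation}

We use the conventions of \citep{mueller}. Let \(\rho(s)\coloneqq\max\{0,s\}\), acting on vectors entry by entry. A \emph{ReLU network} of \emph{depth} \(L\) is a map
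\[
R=T_L\circ\rho\circ T_{L-1}\circ\dots\circ\rho\circ T_1
\]
with affine maps \(T_l\colon\R^{N_{l-1}}\to\R^{N_l}\). It has \(L-1\) hidden layers and \(N_0+\dots+N_L\) \emph{neurons}, and its \emph{weights} are the coefficients of the maps \(T_l\).

\begin{definition}[Residual network]
Let \(R_1,\dots,R_n\colon\R^d\to\R^d\) be ReLU networks and put \(t_k\coloneqq k/n\). The \emph{ReLU ResNet} with these \emph{residual blocks} is the map \(x^n\colon[0,1]\times\R^d\to\R^d\) that is affine in \(t\) on each interval \([t_k,t_{k+1}]\) and satisfies
\[
x^n(0,y)=y,\qquad x^n(t_{k+1},y)=x^n(t_k,y)+n^{-1}R_{k+1}(x^n(t_k,y))\quad\text{for } 0\le k<n .
\]
\end{definition}

We write \(\norm{\cdot}\) for the Euclidean norm and \(\Lip\) for the Lipschitz constant with respect to it. All right hand sides \(f\colon[0,1]\times\R^d\to\R^d\) are assumed to be measurable in \(t\). We call \(h\in L^1([0,1])\) a \emph{majorant} of \(f\) if
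\[
\sup_{z\in\R^d}\norm{f(t,z)}\le h(t)\quad\text{and}\quad\Lip(f(t,\cdot))\le h(t)\qquad\text{for almost all } t .
\]
For such \(f\) it is classical that \eqref{eq:ode} has a unique solution, which we call the \emph{space-time solution}. Every \(f\in L^1([0,1];\mathcal C_b^{0,1}(\R^d;\R^d))\) has the majorant \(t\mapsto\norm{f(t,\cdot)}_{\mathcal C_b^{0,1}}\), and every bounded Lipschitz function on \([0,1]\times\R^d\) has a constant majorant. The symbol \(\mathcal O\) refers to \(n\to\infty\) with all other data fixed.

\section{Presentation of the main results}

The following two statements contain Theorems 2 and 3 of \citep{mueller}, respectively.

\begin{theorem}[Universality in space-time]\label{thm:universal}
Let \(f\) have a majorant and let \(x\) be its space-time solution. Given a compact set \(K\subseteq\R^d\) and \(\varepsilon>0\), some ReLU ResNet \(x^n\) satisfies
\[
\norm{x^n(t,y)-x(t,y)}\le\varepsilon\qquad\text{for all } t\in[0,1],\ y\in K .
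\]
\end{theorem}

If the majorant is constant, the same construction comes with a rate.

\begin{theorem}[Complexity bounds in space-time]\label{thm:main}
Let \(f\) have a constant majorant \(c\) and let \(x\) be its space-time solution. Fix an integer \(L\ge3\) and positive numbers \(r_n\to\infty\). For each \(n\in\mathbb N\) there is a ReLU ResNet \(x^n\) with \(n\) residual blocks and the following properties.
\begin{enumerate}
\item \emph{Approximation:} For \(t\in[0,1]\) and \(\norm y\le r_n-2c\) we have
\[
\norm{x^n(t,y)-x(t,y)}\le\frac{3(1+c)e^c}{n}.
\]
In particular, the uniform error on \([0,1]\times K\) is \(\mathcal O(n^{-1})\) for every compact \(K\subseteq\R^d\).
\item \emph{Complexity bounds:} Each block has depth \(L\) and \(\mathcal O(r_n^dn^d)\) neurons, and all but \(\mathcal O(r_n^dn^d)\) of its weights are independent of \(f\).
\end{enumerate}
\end{theorem}

The statement in \citep{mueller} is the case in which \(f\) is also Lipschitz continuous in time and \(L=\lceil\log_2((d+1)!)\rceil+2\). This value is at least \(3\) for every \(d\ge1\).

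\subsection*{Outline of the proof}

The blocks are built from the two functions
\begin{equation}\label{eq:phi}
\sigma(z)\coloneqq\rho\Big(1-\sum_{i=1}^d\rho(z_i)\Big),\qquad
\varphi(z)\coloneqq\sum_{a\in\{0,1\}^d}(-1)^{a_1+\dots+a_d}\,\sigma(z+a)
\end{equation}
on \(\R^d\). The first is a continuous substitute for the indicator function of the negative orthant, and the second is its mixed difference. We will see that \(\varphi\) vanishes outside \((-1,1)^d\) and that its integer translates sum to one. Weighting scaled translates with samples of a function gives the following result, which is proved in Appendix~\ref{app:space}.

\begin{proposition}[Approximation of Lipschitz functions]\label{prop:space}
Let \(r,\varepsilon>0\), let \(L\ge3\) be an integer and put \(m\coloneqq\lceil4^d\sqrt d\,r/\varepsilon\rceil\). For every Lipschitz function \(g\colon\R^d\to\R^d\) there is a ReLU network \(R\) with the following properties.
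\begin{enumerate}
\item \emph{Approximation:} \(\norm{R(z)-g(z)}\le\varepsilon\Lip(g)\) for all \(z\in[-r,r]^d\).
\item \emph{Complexity bounds:} \(R\) has depth \(L\) and \(2d+d(2m+2)+(L-2)(2m+2)^d\) neurons. Only the \(d(2m+2)^d\) entries of its last matrix depend on \(g\).
\end{enumerate}
\end{proposition}

We apply this with \(\varepsilon=n^{-1}\) to the mean of \(f\) over each time step. In Appendix~\ref{app:time} we bound the error of the resulting ResNet by a multiple of \(n^{-1}+\omega_n\), where \(\omega_n\) is the largest integral of the majorant over one step. This quantity always tends to zero, and it equals \(c/n\) for a constant majorant \(c\). Both theorems follow (Appendix~\ref{app:main}).

\section{Discussion and further research}

The space-time approximation theorems need neither a nonnegative partition of unity nor a global bound on the residual blocks. Accuracy on a cube is enough, because it keeps the ResNet inside that cube. The number of blocks is governed by the majorant and not by the oscillation of \(f\) in time. For instance, a majorant in \(L^q\) with \(1<q<\infty\) gives \(\omega_n=\mathcal O(n^{-1+1/q})\) by H\"older's inequality.

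The price of the signs is the factor \(4^d\) in the resolution \(m\) of the grid. As in \citep{mueller}, the constant in the number of neurons depends on \(d\), but ours grows faster with \(d\) than the one obtained from finite elements. This does not affect either theorem, since both concern a fixed dimension. It would be interesting to know whether an equally short construction with two hidden layers can replace \(4^d\) by a polynomial in \(d\).

\begin{thebibliography}{99}\small
\bibitem[Berner et~al.(2022)]{berner} J.~Berner, P.~Grohs and F.~Voigtlaender. Learning ReLU networks to high uniform accuracy is intractable. arXiv:2205.13531.
\bibitem[Costarelli and Spigler(2013)]{costarelli} D.~Costarelli and R.~Spigler. Approximation results for neural network operators activated by sigmoidal functions. \emph{Neural Networks} 44, 2013.
\bibitem[E(2017)]{e} W.~E. A proposal on machine learning via dynamical systems. \emph{Communications in Mathematics and Statistics} 5, 2017.
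\bibitem[Grohs et~al.(2019)]{grohs} P.~Grohs, F.~Hornung, A.~Jentzen and P.~Zimmermann. Space-time error estimates for deep neural network approximations for differential equations. arXiv:1908.03833.
\bibitem[Gr\"une and Kloeden(2001)]{gruene} L.~Gr\"une and P.~E.~Kloeden. Higher order numerical schemes for affinely controlled nonlinear systems. \emph{Numerische Mathematik} 89, 2001.
\bibitem[Guo(2027)]{guo} B.~Guo. Transformation paths in residual networks and neural flows. arXiv:2612.41614.
\bibitem[Haber and Ruthotto(2017)]{haber} E.~Haber and L.~Ruthotto. Stable architectures for deep neural networks. \emph{Inverse Problems} 34, 2017.
\bibitem[He et~al.(2018)]{fem} J.~He, L.~Li, J.~Xu and C.~Zheng. ReLU deep neural networks and linear finite elements. arXiv:1807.03973.
\bibitem[He et~al.(2016)]{resnet} K.~He, X.~Zhang, S.~Ren and J.~Sun. Deep residual learning for image recognition. \emph{CVPR}, 2016.
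\bibitem[Hong and Kratsios(2024)]{hong} R.~Hong and A.~Kratsios. Bridging the gap between approximation and learning via optimal approximation by ReLU MLPs of maximal regularity. arXiv:2409.12335.
\bibitem[Hu et~al.(2026)]{hu} J.~Hu, P.~Jin and S.~Xu. Exact representation of piecewise polynomial finite element functions by two-hidden-layer multilayer perceptrons. arXiv:2609.39856.
\bibitem[Lagaris et~al.(1998)]{lagaris} I.~E.~Lagaris, A.~Likas and D.~I.~Fotiadis. Artificial neural networks for solving ordinary and partial differential equations. \emph{IEEE Transactions on Neural Networks} 9, 1998.
\bibitem[Li et~al.(2024)]{li} Z.~Li, K.~Liu, L.~Liverani and E.~Zuazua. Universal approximation of dynamical systems by semi-autonomous neural ODEs and applications. arXiv:2407.17092.
\bibitem[M\"uller(2019)]{mueller} J.~M\"uller. On the space-time expressivity of ResNets. arXiv:1910.09599.
\bibitem[Nelsen(2006)]{nelsen} R.~B.~Nelsen. \emph{An Introduction to Copulas}. Second edition, Springer, 2006.
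\bibitem[Riegler et~al.(2024)]{riegler} E.~Riegler, A.~B\"uhler, Y.~Pan and H.~B\"olcskei. Generating rectifiable measures through neural networks. arXiv:2412.05109.
\bibitem[Preprint(2026)]{wholespace} \emph{Whole-space approximation and regression with ReLU networks}. Preprint, arXiv:2612.13351.
\bibitem[Yang and Zhou(2023)]{yang} Y.~Yang and D.-X.~Zhou. Optimal rates of approximation by shallow ReLU\(^k\) neural networks and applications to nonparametric regression. arXiv:2304.01561.
\bibitem[Yarotsky(2018)]{yarotsky} D.~Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. \emph{COLT}, 2018.
\end{thebibliography}

\appendix

\section{Approximation with two hidden layers}\label{app:space}

The function \(\sigma\) from \eqref{eq:phi} takes values in \([0,1]\). It equals \(1\) if all coordinates are at most \(0\), and it vanishes if some coordinate is at least \(1\).

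\begin{lemma}[Signed partition of unity]\label{lem:unity}
The function \(\varphi\) vanishes outside \((-1,1)^d\). For \(m\in\mathbb N\) and \(V\coloneqq\{-m,\dots,m\}^d\) we have
\[
\sum_{v\in V}\varphi(z-v)=1\qquad\text{for all } z\in[-m,m]^d .
\]
\end{lemma}

\begin{proof}
If \(z_i\ge1\), every term of \(\varphi(z)\) is zero. If \(z_i\le-1\), then \(\sigma(z+a)\) does not depend on \(a_i\in\{0,1\}\), so the terms cancel in pairs.

Let \(S_i\) be the shift operator that increases the \(i\)th argument of a function by one. These operators commute and \(\varphi=\prod_i(1-S_i)\sigma\). Telescoping gives
\[
\sum_{v\in V}\varphi(\cdot-v)
=\prod_{i=1}^d\Big((1-S_i)\sum_{j=-m}^mS_i^{\,j}\Big)\sigma
=\prod_{i=1}^d\big(S_i^{-m}-S_i^{m+1}\big)\sigma .
\]
Expand the last product and evaluate at \(z\in[-m,m]^d\). Each term containing some \(S_i^{m+1}\) vanishes, since \(z_i+m+1\ge1\). The remaining term is \(\sigma(z_1-m,\dots,z_d-m)=1\).
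\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:space}]
Put \(p\coloneqq m/r\ge4^d\sqrt d/\varepsilon\) and
\begin{equation}\label{eq:block}
R(z)\coloneqq\sum_{v\in V}g(v/p)\,\varphi(pz-v).
\end{equation}

\emph{Approximation.} Let \(z\in[-r,r]^d\). Only those \(v\) with \(pz-v\in(-1,1)^d\) contribute. There are at most \(2^d\) of them, and each satisfies \(\norm{v/p-z}\le\sqrt d/p\). Since \(|\varphi|\le2^d\), Lemma~\ref{lem:unity} gives
\[
\norm{R(z)-g(z)}
=\Big\lVert\sum_{v\in V}\big(g(v/p)-g(z)\big)\varphi(pz-v)\Big\rVert
\le\frac{4^d\sqrt d}{p}\Lip(g)\le\varepsilon\Lip(g).
\]

\emph{Complexity bounds.} Let \(J\coloneqq\{-m-1,\dots,m\}\). Insert \eqref{eq:phi} into \eqref{eq:block} and collect the terms with the same \(w=v-a\). This gives
\[
R(z)=\sum_{w\in J^d}c_w\,\rho\Big(1-\sum_{i=1}^d\rho(pz_i-w_i)\Big),
\]
where each \(c_w\in\R^d\) is a signed sum of values of \(g\). This is a ReLU network of depth \(3\). Its first hidden layer consists of the \(d(2m+2)\) neurons \(\rho(pz_i-j)\) with \(1\le i\le d\) and \(j\in J\). Its second hidden layer has one neuron for each of the \((2m+2)^d\) points \(w\). Only the last matrix, whose columns are the \(c_w\), depends on \(g\). To reach depth \(L\), insert \(L-3\) layers with the identity as affine map after the second hidden layer. They do not change \(R\), because \(\rho\circ\rho=\rho\).
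\end{proof}

\section{Error estimate for averaged Euler schemes}\label{app:time}

Let \(f\) have the majorant \(h\) and the space-time solution \(x\). For \(n\in\mathbb N\) and \(0\le k<n\) put
\[
f_k(z)\coloneqq n\int_{t_k}^{t_{k+1}}f(s,z)\,\mathrm ds,\qquad
\lambda_k\coloneqq\int_{t_k}^{t_{k+1}}h(s)\,\mathrm ds,\qquad
\omega_n\coloneqq\max_k\lambda_k,
\]
and let \(H\coloneqq\sum_k\lambda_k=\norm h_{L^1}\). Both \(\sup_z\norm{f_k(z)}\) and \(\Lip(f_k)\) are at most \(n\lambda_k\). Given \(r>0\), Proposition~\ref{prop:space} with \(g=f_k\) and \(\varepsilon=n^{-1}\) therefore provides networks \(R_1,\dots,R_n\) with
\begin{equation}\label{eq:accuracy}
\norm{R_{k+1}(z)-f_k(z)}\le\lambda_k\qquad\text{for all } z\in[-r,r]^d .
\end{equation}

\begin{proposition}[Error of the ResNet]\label{prop:time}
If the residual blocks of \(x^n\) satisfy \eqref{eq:accuracy}, then
\[
\norm{x^n(t,y)-x(t,y)}\le3e^H\big(n^{-1}+\omega_n\big)\qquad\text{for } t\in[0,1],\ \norm y\le r-2H .
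\]
\end{proposition}

\begin{proof}
Write \(u_k\coloneqq x^n(t_k,y)\) and \(x(t)\coloneqq x(t,y)\). By \eqref{eq:accuracy} we have \(n^{-1}\norm{R_{k+1}}\le2\lambda_k\) on \([-r,r]^d\). By induction, \(\norm{u_k}\le\norm y+2\sum_{j<k}\lambda_j\le r\), so every \(u_k\) lies in this cube. For \(t\in[t_k,t_{k+1}]\) this and \eqref{eq:ode} give
\begin{equation}\label{eq:step}
\norm{x^n(t,y)-u_k}\le2\lambda_k\qquad\text{and}\qquad\norm{x(t)-x(t_k)}\le\lambda_k .
\end{equation}
By the definitions of \(x^n\), \(x\) and \(f_k\),
\[
u_{k+1}-x(t_{k+1})=u_k-x(t_k)+\frac{R_{k+1}(u_k)-f_k(u_k)}{n}
+\int_{t_k}^{t_{k+1}}\big(f(s,u_k)-f(s,x(s))\big)\,\mathrm ds .
\]
Put \(E_k\coloneqq\norm{u_k-x(t_k)}\) and \(\delta\coloneqq n^{-1}+\omega_n\). By \eqref{eq:step} the integrand has norm at most \(h(s)(E_k+\lambda_k)\) for almost all \(s\). Together with \eqref{eq:accuracy} this shows
\[
E_{k+1}\le E_k+\frac{\lambda_k}{n}+\lambda_k(E_k+\lambda_k)\le E_k+\lambda_k(E_k+\delta).
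\]
Hence \(E_{k+1}+\delta\le e^{\lambda_k}(E_k+\delta)\), and \(E_0=0\) yields \(E_k+\delta\le e^H\delta\). By \eqref{eq:step}, the error at any \(t\in[t_k,t_{k+1}]\) is at most \(E_k+3\lambda_k\le3(E_k+\delta)\le3e^H\delta\).
\end{proof}

\section{Proofs of the main results}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Choose \(r>2H+\sup_{y\in K}\norm y\) and let \(x^n\) be the ResNet from Appendix~\ref{app:time}, say with \(L=3\). The function \(t\mapsto\int_0^th(s)\,\mathrm ds\) is uniformly continuous on \([0,1]\), so \(\omega_n\to0\). The bound of Proposition~\ref{prop:time} holds on \([0,1]\times K\) and is at most \(\varepsilon\) for large \(n\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let \(x^n\) be the ResNet from Appendix~\ref{app:time} with \(h\equiv c\), \(r=r_n\) and blocks of depth \(L\). Then \(H=c\) and \(\omega_n=c/n\), so Proposition~\ref{prop:time} is the asserted error bound. Since \(r_n\to\infty\), it applies to all points of a given compact set once \(n\) is large. The complexity bounds are those of Proposition~\ref{prop:space} with \(m=\lceil4^d\sqrt d\,r_nn\rceil=\mathcal O(r_nn)\).
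\end{proof}

\end{document}
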